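# Summable step sizes for split hierarchical optimization problems: a parity criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the subgradient-splitting method of Nimana and Petrot assumes that the step sizes $\alpha_k$ are summable and that $\|x_{k+1}-x_k\|=o(\alpha_k)$. We ask when the parameters can be chosen so that both assumptions hold. We treat smooth finite-dimensional problems in which the first operator is a metric projection, the solution is a nondegenerate point of a curved active manifold of dimension at least two, and the second constraint is inactive. Let $F$ be the tangential Hessian of the first objective and $K$ the curvature matrix of the constraint. For every $F$ and almost every positive definite $K$, suitable parameters exist for all such problems and all initial points if and only if $F$ is not a multiple of the identity and has a positive eigenvalue of odd multiplicity. The same criterion governs finite termination of the projected gradient method.

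## 1. Introduction

A convex function $f$ can be minimized over a closed convex set $C$ by the projected gradient method

$$u_{k+1}=\mathrm{proj}_C(u_k-\alpha_k\nabla f(u_k)),\qquad k\ge1. \tag{1.1}$$

One normally requires $\sum_k\alpha_k=+\infty$, since otherwise the iterates may come to rest before they reach a solution.

Nimana and Petrot [14] combined the subgradient version of (1.1) with Byrne's method [3] for the split feasibility problem [4]. Their algorithm looks for a point that minimizes $f$ over the fixed points of an operator $T$ and whose image under a linear map solves a second problem of the same kind. Their convergence theorem [14, Theorem 3.1] has the unusual hypotheses

$$\sum_k\alpha_k<+\infty\qquad\text{and}\qquad \frac{\|x_{k+1}-x_k\|}{\alpha_k}\to0. \tag{1.2}$$

Similar hypotheses occur in Moudafi [13]. The second one concerns the output of the algorithm, so it is not evident that any choice of parameters satisfies both. The experiment in [14] does not settle this, because its steps are of order $1/k$. This suggests our question: *for which problems can the parameters be chosen so that (1.2) holds and the iterates converge to the solution?*

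Let us recall the related results. Summable steps are known to suffice at sharp minima [6] and, more generally, under growth of order less than two [8]. Finite termination of (1.1) is known at sharp minima [1], and for unconstrained quadratics when the steps are the reciprocals of the eigenvalues; see [5, Theorem 2.4]. At a nondegenerate solution, (1.1) identifies the active manifold in finitely many steps [2]. Local linear convergence on that manifold is studied in [12]. Josz and Ouyang [9] study which local minima can be limits of gradient descent. These results do not answer the question for a prescribed initial point and a curved constraint, along which $f$ grows only quadratically.

We answer it for smooth finite-dimensional problems with $T=\mathrm{proj}_C$, a nondegenerate solution on an active manifold of dimension $n\ge2$, generic positive curvature, and an inactive second constraint. The answer depends only on the tangential Hessian $F$ of $f$. The parameters can always be found exactly when $F$ is nonscalar and has a positive eigenvalue of odd multiplicity (Theorem 3.3). Thus the spectra $(1,1,1,2,2)$ and $(1,0,0,0)$ guarantee success, whereas $(1,1,2,2)$ and $(1,1,1)$ do not. This is an existence result: the parameters depend on the problem and on the initial point.

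The use of odd multiplicity in a degree argument comes from Krasnosel'skii's bifurcation theorem [11], and a small rotation is the classical counterexample at even multiplicity. For gradient maps, bifurcation does not depend on parity. Parity matters here because a gradient field, restricted to a curved boundary and projected onto the tangent space, can have a rotational part. Our other main tool is the theory of semigroups in Lie groups [15, 16], which we apply with the strategy described in [17].

## 2. Mathematical preliminaries and problem formulation

### 2.1. Mathematical preliminaries

All spaces are finite-dimensional real Hilbert spaces. An operator $S$ with $\mathrm{Fix}(S)\neq\emptyset$ is a *cutter* if $\langle y-Sy,z-Sy\rangle\le0$ for all $y$ and all $z\in\mathrm{Fix}(S)$. We write $N_C(u)$ for the normal cone of $C$ at $u$, and $\mathrm{Gr}_r$ for the manifold of $r$-dimensional subspaces of $\mathbb R^n$. A matrix is *scalar* if it is a multiple of $I$.

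The first proposition is the $\mathrm{SL}(n,\mathbb R)$ case of results of San Martin and Tonelli on invariant control sets, after projection from a flag manifold to a Grassmannian.

**Proposition 2.1.** [15, 16] *Let $\Sigma\ne \mathrm{SL}(n,\mathbb R)$ be a subsemigroup of $\mathrm{SL}(n,\mathbb R)$ with nonempty interior. There are $r\in\{1,\dots,n-1\}$ and a compact $\Sigma$-invariant set $\mathcal C\subset\mathrm{Gr}_r$ with nonempty interior such that*

(i) *every nonempty closed $\Sigma$-invariant subset of $\mathrm{Gr}_r$ contains $\mathcal C$;*

(ii) *some subspace of dimension $n-r$ is complementary to every member of $\mathcal C$.*

The second proposition follows from the homotopy invariance of the Brouwer degree.

**Proposition 2.2.** *Let $\Theta$ be a compact oriented $n$-manifold with boundary. Let $\psi:\Theta\to\mathbb R^n$ be continuous, with $\|\psi\|\ge\delta>0$ on $\partial\Theta$ and $\deg(\psi,\Theta,0)\ne0$. Then every continuous map at uniform distance less than $\delta$ from $\psi$ has a zero.*

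### 2.2. Problem formulation

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero linear map. We consider the problem of [14] with $T=\mathrm{proj}_C$ and smooth objectives.

**Problem 2.1 (SHOP).** *Let $C\subset\mathcal H_1$ be closed and convex, and let $S$ be a continuous cutter on $\mathcal H_2$. Let $f:\mathcal H_1\to\mathbb R$ be convex and $C^2$, and let $g:\mathcal H_2\to\mathbb R$ be convex and $C^1$. Find*

$$x^*\in\arg\min_{x\in C}f(x)\quad\text{such that}\quad Ax^*\in\arg\min_{y\in\mathrm{Ran}(A)\cap\mathrm{Fix}(S)}g(y).$$

**Definition 2.2.** The problem is *regular* if it has a solution $x^*$ with the following properties.

(I) Near $x^*$, the set $C$ is given by $c_1\le0,\dots,c_p\le0$. The functions $c_i$ are $C^2$, vanish at $x^*$, and have linearly independent gradients there.

(II) $\nu^*:=-\nabla f(x^*)=\sum_i\sigma_i\nabla c_i(x^*)$ with all $\sigma_i>0$.

(III) The tangent space $V:=\bigcap_i\nabla c_i(x^*)^\perp$ has dimension $n\ge2$, and the form $\sum_i\sigma_i\nabla^2c_i(x^*)$ is positive definite on $V$.

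(IV) $x^*$ is an interior point of $A^{-1}(\mathrm{Fix}(S))$.

Let $P$ be the orthogonal projection onto $V$, and identify $V$ isometrically with $\mathbb R^n$. The *type* of the problem is the pair

$$F:=P\nabla^2f(x^*)|_V\succeq0,\qquad K:=P\sum_i\sigma_i\nabla^2c_i(x^*)|_V\succ0.$$

**Remark 2.1.** In a regular problem, $x^*$ is the only minimizer of $f$ on $C$. Indeed, if $x^*+d$ were another one, then $\langle\nu^*,d\rangle=0$ and $\langle\nabla c_i(x^*),d\rangle\le0$ for all $i$. Hence $d\in V$ by (II), and (III) would make $x^*+td$ infeasible for small $t>0$. Note also that (IV) gives $A^*\nabla g(Ax^*)=0$.

## 3. The subgradient-splitting algorithm and its exact convergence

For Problem 2.1, the method of [14] takes the following form.

**Algorithm 3.1.** *Given $x_1\in\mathcal H_1$ and positive sequences $\{\alpha_k\}$, $\{\gamma_k\}$, compute for $k\ge1$*

$$\begin{aligned}
y_k&:=x_k+\gamma_kA^*\big(SAx_k-\alpha_k\nabla g(SAx_k)-Ax_k\big),\\
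u_k&:=\mathrm{proj}_C\,y_k,\\
x_{k+1}&:=u_k-\alpha_k\nabla f(u_k).
\end{aligned}$$

We call a run *admissible* if its parameters satisfy the following condition from [14].

**Condition 3.2.**

(C-1) $0<\inf_k\gamma_k\le\sup_k\gamma_k<1/\|A\|^2$.

(C-2) $\sum_k\alpha_k<+\infty$.

Our genericity requirement on the curvature is explicit.

**Assumption 3.3.** *The matrices $F\succeq0$ and $K\succ0$ satisfy:*

(G-1) *$K+tF$ has $n$ distinct eigenvalues for every $t\in\mathbb R$.*

(G-2) *The differences $h_i-h_j$, $i\ne j$, of the eigenvalues of $H:=F+K$ are pairwise distinct. If $F$ is nonscalar, it has no zero off-diagonal entry in an orthonormal eigenbasis of $H$.*

(G-3) *The compression of $K$ to each eigenspace of $F$ has distinct eigenvalues.*

**Remark 3.1.** For each $F$, Assumption 3.3 holds for almost every $K\succ0$.

If (G-1) fails, then $K$ is the sum of an element of $\mathrm{span}\{I,F\}$ and a symmetric matrix of rank at most $n-2$. The latter matrices form an algebraic set of codimension three, so these $K$ form a null set.

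For (G-2), write $H=U\,\mathrm{diag}(h)\,U^\top$ with $U\in\mathrm{SO}(n)$. If $F$ is nonscalar, each off-diagonal entry of $U^\top FU$ is a nonzero analytic function of $U$. The exceptional pairs $(U,h)$, and hence the exceptional $H$, form a null set.

Finally, (G-3) fails only on the zero set of a nonzero polynomial.

From now on we translate both spaces so that $x^*=0$. Let $\mathcal M$ be the set of common zeros of the $c_i$ in a small open ball about $0$. We have $u-Pu=O(\|u\|^2)$ on $\mathcal M$, and we take the ball so small that $\|u\|\le2\|Pu\|$ on $\mathcal M$. Put

$$\Psi_\alpha(u):=\mathrm{proj}_C(u-\alpha\nabla f(u)),\qquad L_\alpha:=(I+\alpha K)^{-1}(I-\alpha F).$$

We begin with the usual identification and linearization facts (compare [2, 12]), in a form that is uniform in the step size.

**Lemma 3.1.** *Consider a regular problem and let $\bar\alpha>0$.*

(i) *There is $\varepsilon_0>0$ such that $u\in C$, $\nu\in N_C(u)$, $\|u\|<\varepsilon_0$ and $\|\nu-\nu^*\|<\varepsilon_0$ imply $u\in\mathcal M$.*

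(ii) *There are $\varepsilon,\kappa>0$ with the following property. If $u\in\mathcal M$, $0<\alpha\le\bar\alpha$ and $\|u\|+\|d+\nu^*\|\le\varepsilon$, then $u':=\mathrm{proj}_C(u-\alpha d)$ lies in $\mathcal M$ and*

$$\|u'-u\|\le\kappa\alpha\big(\|u\|+\|d+\nu^*\|\big). \tag{3.1}$$

(iii) *As $u\to0$ in $\mathcal M$, we have $P\Psi_\alpha(u)=L_\alpha Pu+o(\|u\|)$, uniformly in $\alpha\in(0,\bar\alpha]$.*

*Proof.* (i) For $u$ near $0$ we can write $\nu=\sum_i\tau_i\nabla c_i(u)$ with $\tau_ic_i(u)=0$. By linear independence, $\tau_i\to\sigma_i>0$ as $(u,\nu)\to(0,\nu^*)$. Hence all $c_i(u)$ vanish.

(ii) The vector $\nu(u):=\sum_i\sigma_i\nabla c_i(u)$ belongs to $N_C(u)$, so $u=\mathrm{proj}_C(u+\alpha\nu(u))$. Nonexpansiveness gives $\|u'-u\|\le\alpha\|d+\nu(u)\|$, which implies (3.1). For small $\varepsilon$, part (i) then applies to $u'$ and its normal vector $(u-u')/\alpha-d$.

(iii) Take $d=\nabla f(u)$. By the preceding arguments, $u'=O(\|u\|)$ and

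$$u-u'=\alpha\Big(\nabla f(u)+\sum_i\tau_i\nabla c_i(u')\Big),\qquad\tau_i\to\sigma_i,$$

uniformly in $\alpha$. Apply $P$, which annihilates $\nabla f(0)$ and each $\nabla c_i(0)$. Since $u,u'\in\mathcal M$, Taylor expansion gives $Pu-Pu'=\alpha(FPu+KPu')+o(\|u\|)$. This is the assertion. □

The next lemma completes a finite run to an admissible one, with a limit that depends continuously on the data.

**Lemma 3.2.** *For a regular problem, the ray $\{a\nu^*:a>0\}$ has an open neighborhood $\mathcal O$ with the following property. Let $X\subset\mathcal O$ be compact and let $\eta>0$. For all sufficiently small $\delta>0$, the run from $x\in X$ with $\alpha_j=\delta/j^2$ and $\gamma_j=\delta$ converges to a point $\Lambda(x)\in\mathcal M$. Moreover:*

(i) *$\Lambda$ is continuous on $X$, and $\|\Lambda(x)-\mathrm{proj}_Cx\|\le\eta$;*

(ii) *if $\Lambda(x)=0$, then the run satisfies (1.2).*

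*Proof.* Take $\varepsilon,\kappa$ from Lemma 3.1 with $\bar\alpha=1$. Choose $\rho\in(0,\varepsilon_0)$ so small that the closed ball of radius $3\rho$ lies in $A^{-1}(\mathrm{Fix}(S))$ and in the ball defining $\mathcal M$. Require also that $\|u\|+\|\nabla f(u)+\nu^*\|\le\varepsilon/2$ for $\|u\|\le2\rho$. Set

$$\mathcal O:=\{x:\ \|\mathrm{proj}_Cx\|<\rho,\ \ \|a^{-1}(x-\mathrm{proj}_Cx)-\nu^*\|<\rho\ \text{ for some }a>0\}.$$

This set is open and contains the ray. By Lemma 3.1(i), $\mathrm{proj}_C(\mathcal O)\subset\mathcal M$.

We have $y_1=x+O(\delta)$ uniformly on $X$. For small $\delta$, therefore, $u_1\in\mathcal M$, $\|u_1\|<\rho$ and $u_1=\mathrm{proj}_Cx+O(\delta)$.

Suppose that $u_j\in\mathcal M$ and $\|u_j\|\le2\rho$. For $\delta$ small, independently of $j$, we have $\|x_{j+1}\|\le3\rho$. Thus $SAx_{j+1}=Ax_{j+1}$ and

$$y_{j+1}=u_j-\alpha_jd_j,\qquad d_j:=\nabla f(u_j)+\delta\frac{\alpha_{j+1}}{\alpha_j}A^*\nabla g(Ax_{j+1}),$$

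with $\|u_j\|+\|d_j+\nu^*\|\le\varepsilon$. Lemma 3.1(ii) gives $u_{j+1}\in\mathcal M$ and $\|u_{j+1}-u_j\|\le\kappa\varepsilon\delta/j^2$. If $2\kappa\varepsilon\delta\le\rho$, the induction continues for all $j$. The $u_j$ are continuous functions of $x$ and converge uniformly, and $x_{j+1}-u_j\to0$. This proves convergence and (i).

If $\Lambda(x)=0$, then $d_j\to-\nu^*$ by Remark 2.1. Hence $u_{j+1}-u_j=o(\alpha_j)$ by (3.1). Since $\alpha_{j+1}/\alpha_j\to1$,

$$x_{j+2}-x_{j+1}=(u_{j+1}-u_j)-\alpha_{j+1}\nabla f(u_{j+1})+\alpha_j\nabla f(u_j)=o(\alpha_{j+1}).\qquad\square$$

For $\boldsymbol\alpha\in(0,\infty)^N$, write $L(\boldsymbol\alpha):=L_{\alpha_N}\cdots L_{\alpha_1}$ and call this matrix a *word*. The factors need not commute, and negative steps are not allowed. The key fact is that words nevertheless realize all matrices near a positive multiple of $I$.

**Lemma 3.3.** *Let $F$ be nonscalar and assume (G-1) and (G-2). There are $c>0$, $N\ge1$, a neighborhood $\mathcal U$ of $I$ in $\mathrm{GL}(n,\mathbb R)$ and a continuous map $\boldsymbol\alpha:\mathcal U\to(0,\infty)^N$ such that $L(\boldsymbol\alpha(M))=cM$ for all $M\in\mathcal U$.*

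*Proof.* **Step 1: the word map is a submersion at some invertible word.** This is an accessibility argument of the kind used in [7], combined with a standard way of generating a Lie algebra [10]. We have

$$L_\alpha=I-(\alpha^{-1}I+K)^{-1}H, \tag{3.2}$$

and, when $L_\alpha$ is invertible,

$$B(\alpha):=L_\alpha^{-1}\tfrac{d}{d\alpha}L_\alpha=-(I-\alpha F)^{-1}(I+\alpha K)^{-1}H.$$

For an invertible word, let $\mathcal R(\boldsymbol\alpha)$ be the span of the matrices $L(\boldsymbol\alpha)^{-1}\partial_iL(\boldsymbol\alpha)$. Let $\mathcal R$ be the sum of all these spaces. Concatenation gives

$$\mathcal R(\boldsymbol\alpha,\boldsymbol\beta)=\mathcal R(\boldsymbol\alpha)+L(\boldsymbol\alpha)^{-1}\mathcal R(\boldsymbol\beta)L(\boldsymbol\alpha). \tag{3.3}$$

Choose $\boldsymbol\alpha^0$ with $\dim\mathcal R(\boldsymbol\alpha^0)$ maximal. By (3.3), the space $\mathcal R(\boldsymbol\alpha^0)$ contains a conjugate of $\mathcal R$, so it equals $\mathcal R$.

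Formula (3.3) also shows that $L_\alpha^{-1}\mathcal RL_\alpha=\mathcal R$. Differentiation in $\alpha$ gives $[\mathcal R,B(\alpha)]\subset\mathcal R$, and we know that $B(\alpha)\in\mathcal R$. Expanding $B$ at $\alpha=0$, we find that $\mathcal R$ contains the Lie algebra generated by

$$H\qquad\text{and}\qquad Z:=(F-K)H=2FH-H^2.$$

In an orthonormal eigenbasis of $H$, the off-diagonal entries $2F_{ij}h_j$ of $Z$ are nonzero. The matrix units $E_{ij}$, $i\ne j$, are eigenvectors of $[H,\cdot\,]$ with distinct nonzero eigenvalues. Applying polynomials in $[H,\cdot\,]$ to $Z$ therefore produces every such $E_{ij}$. These generate the traceless matrices, and $\operatorname{tr}H>0$. Thus $\mathcal R(\boldsymbol\alpha^0)$ is the whole matrix space.

Replacing $\boldsymbol\alpha^0$ by $(\boldsymbol\alpha^0,\boldsymbol\alpha^0)$, we may assume that $\det L(\boldsymbol\alpha^0)>0$. It follows that the semigroup

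$$\Sigma:=\{(\det W)^{-1/n}W:\ W\text{ a word},\ \det W>0\}$$

has nonempty interior in $\mathrm{SL}(n,\mathbb R)$.

**Step 2: a change of sign.** Fix $r\in\{1,\dots,n-1\}$. By (3.2), $L_\alpha$ is similar to the symmetric matrix $I-H^{1/2}(\alpha^{-1}I+K)^{-1}H^{1/2}$. Its eigenvalues $\mu_1(\alpha)\ge\dots\ge\mu_n(\alpha)$ are therefore real, continuous and strictly decreasing in $\alpha$. They tend to $1$ as $\alpha\to0$. Their limits as $\alpha\to\infty$ are the eigenvalues of $-K^{-1}F$, which are nonpositive.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $F$. By Sylvester's law of inertia, $\mu_i(\alpha)$ has the sign of $1-\alpha\lambda_i$. Every nonzero eigenvalue $\mu$ of $L_\alpha$ is simple, by (G-1), because $L_\alpha v=\mu v$ means

$$(K+\mu^{-1}F)v=\frac{1-\mu}{\alpha\mu}\,v.$$

Choose $l$ with $\lambda_l<\lambda_{l+1}$, and put $i:=\min\{l,r\}$ and $i':=i+n-r$. Then $\lambda_i<\lambda_{i'}$. The sum $\mu_i+\mu_{i'}$ decreases from $2$ to a negative limit, so it vanishes at some $a>0$. Its two terms cannot both vanish there, and hence

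$$\mu_i(a)=-\mu_{i'}(a)>0.$$

By simplicity, exactly $(i-1)+(n-i')=r-1$ eigenvalues of $L_a$ have larger modulus than these two. All the remaining ones have smaller modulus.

Take $a_-<a<a_+$ close to $a$, so that $L_\alpha$ is invertible on $[a_-,a_+]\setminus\{a\}$. At each endpoint, the $r$ eigenvalues of largest modulus strictly dominate the rest. They consist of the $r-1$ just mentioned together with $\mu_i$ at $a_-$, and together with $\mu_{i'}$ at $a_+$. Their products $\Delta_-$ and $\Delta_+$ thus have opposite signs. Let $\Pi_\pm$ be the corresponding spectral projections, of rank $r$.

**Step 3: $\Sigma=\mathrm{SL}(n,\mathbb R)$.** Suppose not, and take $r$ and $\mathcal C$ from Proposition 2.1.

We first check that words of negative determinant, if there are any, also preserve $\mathcal C$. Let $\mathcal C'$ be the closure of the union of the images of $\mathcal C$ under these words. This set is $\Sigma$-invariant, so $\mathcal C\subset\mathcal C'$. For $\det W<0$ we obtain $W\mathcal C\subset W\mathcal C'\subset\mathcal C$.

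Consider the pairs $(X,Y)\in\mathbb R^{n\times r}\times\mathbb R^{r\times n}$ such that $\mathrm{Ran}(X)\in\operatorname{int}\mathcal C$ and $Y$ is injective on every member of $\mathcal C$. They form a nonempty open set. For any matrix $M$ of rank at least $r$, the polynomial $(X,Y)\mapsto\det(YMX)$ is nonzero. We may therefore fix such a pair with $\det(YMX)\neq0$ for all of the countably many matrices $M=\Pi_-,\Pi_+,L_a,L_a^2,\dots$.

The function $D_j(\alpha):=\det(YL_\alpha^jX)$ has no zero on $[a_-,a_+]$. At $a$ this holds by our choice, and elsewhere by the invariance of $\mathcal C$. So $D_{j+1}/D_j$ has the same sign at both endpoints. On the other hand, the Cauchy–Binet formula gives

$$D_j(a_\pm)=\Delta_\pm^{\,j}\big(\det(Y\Pi_\pm X)+o(1)\big)\qquad(j\to\infty).$$

Hence $D_{j+1}(a_\pm)/D_j(a_\pm)\to\Delta_\pm$, which contradicts Step 2.

**Step 4: conclusion.** By Step 3 there is a word $W$ with $WL(\boldsymbol\alpha^0)=cI$ and $c>0$. By (3.3), the word map is a submersion at the concatenated tuple. A local right inverse gives the required map. □

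Parity enters through the following lemma.

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, suppose that $F$ has a positive eigenvalue of odd multiplicity, and let $v\ne0$. There are a compact set $\Theta$, a continuous map $\boldsymbol\beta:\Theta\to(0,\infty)^{N'}$ and $\eta>0$ such that every continuous map $\Theta\to\mathbb R^n$ within uniform distance $\eta$ of $\theta\mapsto L(\boldsymbol\beta(\theta))v$ has a zero.*

*Proof.* Let $\lambda$ be this eigenvalue, $E$ its eigenspace and $m=\dim E$. Since $F$ is nonscalar, there is a unit vector $b\perp E$. Choose $\delta\in(0,1/\lambda)$ such that $I-(\lambda^{-1}+\tau)F$ is invertible on $E^\perp$ for $|\tau|\le\delta$. Let

$$\Theta:=\{(e,y,\tau)\in E\times E^\perp\times\mathbb R:\ \|e\|=1,\ \|y\|\le\delta,\ |\tau|\le\delta\}.$$

This is an $n$-manifold with boundary. We give it the product orientation, with the sphere oriented as the boundary of the unit ball of $E$.

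The points $e+y$ lie in $D:=\mathbb R^n\setminus\{-sb:s\ge0\}$, which is star-shaped about $b$. For $x\in D$ and $\hat x=x/\|x\|$, the matrix

$$M(x):=I+\frac{(x-b)(b+\hat x)^\top}{1+\langle b,\hat x\rangle}$$

satisfies $M(x)b=x$ and $\det M(x)=\|x\|$. Fix $M_0$ with $\det M_0>0$ and $M_0v=b$. The family $M(e+y)M_0$ is homotopic in $\mathrm{GL}(n,\mathbb R)$ to the constant family $I$. By subdividing the homotopy, we write it as a product of finitely many, say $\ell$, continuous families with values in $\mathcal U$. Lemma 3.3 then gives a continuous family of words that send $v$ to $c^\ell(e+y)$.

Define $\boldsymbol\beta$ by appending the step $\alpha=\lambda^{-1}+\tau$. Since $(I-\alpha F)e=-\lambda\tau e$, we obtain

$$L(\boldsymbol\beta(e,y,\tau))v=G(\tau)\,\psi(e,y,\tau),\qquad\psi(e,y,\tau):=\tau e+y,$$

where $G(\tau)$ is invertible and continuous in $\tau$.

On $\partial\Theta$ we have $\|\psi\|\ge\delta$. For a unit vector $e_0\in E$, the regular value $\delta e_0/2$ has exactly two preimages. They are exchanged by the map $(e,y,\tau)\mapsto(-e,y,-\tau)$, which preserves $\psi$ and has orientation sign $(-1)^{m+1}=1$. Therefore $\deg(\psi,\Theta,0)=\pm2$. Proposition 2.2 proves the claim for any positive $\eta<\delta/\max_\tau\|G(\tau)^{-1}\|$. □

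We can now prove the existence theorem.

**Theorem 3.1.** *Consider a regular problem whose type $(F,K)$ satisfies (G-1) and (G-2). Suppose that $F$ is nonscalar and has a positive eigenvalue of odd multiplicity. Then from every $x_1\in\mathcal H_1$ there is an admissible run of Algorithm 3.1 that converges to $x^*$ and satisfies (1.2).*

*Proof.* A finite run depends continuously on its initial point and its parameters, including at $\gamma_k=0$. When all $\gamma_k$ vanish, $u_1=\mathrm{proj}_Cx_1$ and $u_{k+1}=\Psi_{\alpha_k}(u_k)$.

Consider the closure of the set of points $u_k$ obtainable with all $\gamma_k=0$. It is invariant under every $\Psi_\alpha$. Let $u$ be one of its points of least norm. The inequality

$$\|\Psi_\alpha(u)\|^2\le\|u\|^2-2\alpha\big(f(u)-f(0)\big)+\alpha^2\|\nabla f(u)\|^2$$

forces $f(u)=f(0)$, so $u=0$ by Remark 2.1. Taking the last step equal to $1$, we can thus bring $x_{k+1}=u_k-\nabla f(u_k)$ arbitrarily close to $\nu^*$. The same holds with small positive $\gamma_k$.

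Lemma 3.2 now gives admissible runs from $x_1$ whose limits $p_j\in\mathcal M$ tend to $0$. If some $p_j$ is $0$, Lemma 3.2(ii) finishes the proof. Otherwise $s_j:=\|Pp_j\|>0$, and we may assume that $Pp_j/s_j$ converges to a unit vector $v$. Take $\Theta$, $\boldsymbol\beta$ and $\eta$ from Lemma 3.4 for this $v$.

Let $\xi_j(\theta)$ be the last iterate of the finite run that starts at $p_j$, has steps $\boldsymbol\beta(\theta)$, and has all $\gamma$'s equal to zero. Then

$$\mathrm{proj}_C\,\xi_j(\theta)=\Psi_{\beta_{N'}(\theta)}\circ\dots\circ\Psi_{\beta_1(\theta)}(p_j).$$

By Lemma 3.1(ii) and (iii), uniformly on $\Theta$,

$$\xi_j(\theta)\to\beta_{N'}(\theta)\nu^*,\qquad s_j^{-1}P\,\mathrm{proj}_C\,\xi_j(\theta)\to L(\boldsymbol\beta(\theta))v.$$

Fix $j$ so large that $\xi_j(\Theta)\subset\mathcal O$ and the error in the second limit is at most $\eta/3$.

Now replace $p_j$ by a late iterate of the run converging to it, and replace $\gamma=0$ by a small positive value. We obtain finite runs from $x_1$ whose last iterates $\xi(\theta)\in\mathcal O$ are continuous in $\theta$ and satisfy $\|\xi(\theta)-\xi_j(\theta)\|\le\eta s_j/3$. Complete these runs by Lemma 3.2, with $X=\xi(\Theta)$ and accuracy $\eta s_j/3$. The completed runs are admissible, since they use only finitely many values of $\gamma$, all in $(0,1/\|A\|^2)$.

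The continuous map $\theta\mapsto s_j^{-1}P\Lambda(\xi(\theta))$ is within $\eta$ of $L(\boldsymbol\beta(\theta))v$. It therefore vanishes at some $\theta$. Since $\Lambda(\xi(\theta))\in\mathcal M$, this means $\Lambda(\xi(\theta))=0$. Lemma 3.2(ii) gives (1.2). □

For the converse we construct a problem on which no choice of summable steps works.

**Theorem 3.2.** *Let $n\ge2$, $F\succeq0$ and $K\succ0$, and put $q(w):=\frac12\langle Kw,w\rangle$. Let $W\ne\{0\}$ be a subspace invariant under $F$ and $K$. Suppose that $F(W)$ is an orthogonal sum of planes $E_1,\dots,E_\ell$, with $\ell\ge0$, such that on each $E_j$ the map $F$ is scalar and $q$ is not a multiple of $\|\cdot\|^2$.*

*Then there is a regular problem of type $(F,K)$, with*

$$C=\{(w,t)\in\mathbb R^n\times\mathbb R:\ t\ge q(w)\},\qquad A=S=I,\qquad g=0,$$

*for which no admissible run from a point $(w,t)\notin C$ with $0\ne w\in W$ converges to the solution. The function $f$ is real analytic, has a Lipschitz gradient, and is strongly convex if $F\succ0$.*

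*Proof.* Put $V_0:=F(W)\subset W$. Let $J$ be the skew operator on $V_0$ that acts on $E_j$ as $j$ times a rotation through a right angle. For a function $\phi$ on $V_0$, write $\mathcal D\phi(z):=\langle Jz,\nabla\phi(z)\rangle$. Define a quadratic and a quartic form on $V_0$ by

$$h:=\mathcal Dq,\qquad Q(z):=\int_0^1(1-s)\,h(e^{sJ}z)^2\,ds.$$

We claim that

$$h(z)^2+\mathcal DQ(z)=\int_0^1h(e^{sJ}z)^2\,ds>0\qquad(0\ne z\in V_0). \tag{3.4}$$

The equality is an integration by parts. For the inequality, let $j$ be the largest index for which $z$ has a nonzero component in $E_j$. In the trigonometric polynomial $q(e^{sJ}z)$, only this component contributes to the frequency $2j$. Its contribution is nonzero by the assumption on $q$. So the derivative $h(e^{sJ}z)$ does not vanish identically on $[0,1]$.

Writing $z$ for the orthogonal projection of $w$ onto $V_0$, set

$$\begin{aligned}
\varphi(z,t)&:=e^{-\|z\|^2-t^2}\big[(q(z)-t)h(z)+Q(z)\big],\\
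f(w,t)&:=\tfrac12\langle Fw,w\rangle+t+\tfrac M2t^2+\varepsilon\varphi(z,t).
\end{aligned}$$

Here $M>0$ is chosen so that $Mq(w)\ge\langle Kw,Fw\rangle$ for all $w$.

The Hessian of $\varphi$ is bounded, and $F$ dominates a positive multiple of the projection onto $V_0$. For small $\varepsilon>0$, therefore, $f$ is convex, and it is strongly convex if $F\succ0$. Since $\varphi$ vanishes to third order at $0$, the problem is regular of type $(F,K)$, with $x^*=0$, $c_1=q(w)-t$ and $\sigma_1=1$.

*The points $u_k$ remain on $\partial C$.* On $\partial C$ we have

$$-\langle\nabla c_1,\nabla f\rangle=1+Mq(w)-\langle Kw,Fw\rangle+\varepsilon\big(\partial_t\varphi-\langle Kw,\nabla_z\varphi\rangle\big).$$

The last bracket is bounded, because $\|w\|^2=O(t)$ on $\partial C$. After decreasing $\varepsilon$, the whole expression is positive. By convexity of $c_1$, we have $u-\alpha\nabla f(u)\notin C$ for all $u\in\partial C$ and $\alpha>0$.

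The subspace $W\times\mathbb R$ is invariant under $\nabla f$. It is also invariant under $\mathrm{proj}_C$, since reflection in it preserves $C$. For the stated initial points we thus have $u_k=(w_k,q(w_k))$ with $w_k\in W$ and $w_1\ne0$. Writing $x_{k+1}-u_{k+1}=\tau_k(Kw_{k+1},-1)$, we obtain

$$(I+\tau_kK)w_{k+1}=w_k-\alpha_k\nabla_wf(u_k),\qquad0\le\tau_k\le\alpha_k\|\nabla f(u_k)\|. \tag{3.5}$$

*No step reaches the solution.* Suppose that $w_k\neq0$ and $w_{k+1}=0$. Then $w_k=\alpha_k\nabla_wf(u_k)\in V_0$. The exponential factor in $\varphi$ is invariant under $e^{sJ}$, and $\langle Jw_k,Fw_k\rangle=0$. Hence

$$0=\langle Jw_k,w_k\rangle=\alpha_k\varepsilon\,e^{-\|u_k\|^2}\big(h(w_k)^2+\mathcal DQ(w_k)\big),$$

which contradicts (3.4). Thus $w_k\ne0$ for all $k$.

*The limit is not the solution.* Suppose that $x_k\to0$. Then $u_k\to0$ and $\nabla_wf(u_k)=O(\|w_k\|)$. By (3.5), there is $\kappa>0$ such that

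$$\|w_{k+1}\|\ge\frac{1-\kappa\alpha_k}{1+\kappa\alpha_k}\|w_k\|$$

for all large $k$. By (C-2), the product of these factors from some index on is positive. This contradicts $w_k\to0$. □

Together, the two theorems give the criterion.

**Theorem 3.3.** *Let $n\ge2$, and let $F$ be a positive semidefinite $n\times n$ matrix. For almost every $K\succ0$, and in particular whenever Assumption 3.3 holds, the following are equivalent.*

(a) *$F$ is nonscalar and has a positive eigenvalue of odd multiplicity.*

(b) *For every regular problem of type $(F,K)$ and every initial point, some admissible run of Algorithm 3.1 converges to the solution and satisfies (1.2).*

(c) *For every regular problem of type $(F,K)$ and every initial point, some admissible run converges to the solution.*

(d) *For every regular problem of type $(F,K)$ and every $u_1\in C$, the method (1.1) reaches the solution after finitely many suitably chosen positive steps.*

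*Proof.* By Remark 3.1 it suffices to work under Assumption 3.3. Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c).

To deduce (d) from (a), apply Theorem 3.1 with $x_1=u_1$, $S=I$ and $g=0$. The resulting points $u_k$ follow (1.1), eventually lie in $\mathcal M$, and tend to $0$. By (3.1), $\|u_{k+1}\|\ge(1-\kappa'\alpha_k)\|u_k\|$ for some $\kappa'$ and all large $k$. Summability forces $u_k=0$ for some $k$.

Suppose now that (a) fails. There are two cases.

If every positive eigenvalue of $F$ has even multiplicity, take $W=\mathbb R^n$. Split each eigenspace belonging to a positive eigenvalue into planes spanned by pairs of eigenvectors of the compression of $K$.

Otherwise $F$ is a positive multiple of $I$. In this case, take for $W$ a plane spanned by two eigenvectors of $K$.

In both cases (G-3) allows us to apply Theorem 3.2, so (c) fails. The proof of that theorem shows, for arbitrary positive steps, that (1.1) never reaches $0$ from a nonzero point of $\partial C\cap(W\times\mathbb R)$. So (d) fails as well. □

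**Remark 3.2.** (i) If all positive eigenvalues of $F$ have even multiplicity and (G-3) holds, the failure occurs for every initial point outside $C$, apart from one ray.

(ii) The words "almost every $K$" cannot be replaced by "every $K$". The matrix $F=\mathrm{diag}(1,1,2)$ satisfies (a). However, Theorem 3.2 applies to it with $K=\mathrm{diag}(1,2,3)$ and $W=\mathbb R^2\times\{0\}$.

## 4. Numerical examples

Both alternatives already occur in $\mathbb R^3$, on congruent paraboloids. We take $A=S=I$ and $g=0$, and write $x=(a,b,t)$. All computations are exact.

**Example 4.1.** Let $C=\{t\ge a^2+ab+b^2\}$ and $f=\frac12a^2+t$. Then

$$F=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

and Theorem 3.1 applies to every initial point. One successful run begins as follows.

| $k$ | $x_k$ | $u_k$ | $\alpha_k$ |
|---|---|---|---|
| 1 | $(1,-\frac14,\frac{13}{16})$ | $(1,-\frac14,\frac{13}{16})$ | $\frac74$ |
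| 2 | $(-\frac34,-\frac14,-\frac{15}{16})$ | $(-\frac14,0,\frac1{16})$ | $1$ |
| 3 | $(0,0,-\frac{15}{16})$ | $(0,0,0)$ | $\frac19$ |

With $\alpha_k=1/k^2$ for $k\ge3$, we get $x_{k+1}=(0,0,-1/k^2)$, and (1.2) holds.

**Example 4.2.** Let $C=\{t\ge\frac12(a^2+3b^2)\}$ and

$$f=\tfrac12(a^2+b^2)+t+t^2+\varepsilon e^{-\|x\|^2}ab\Big(\tfrac32a^2+\tfrac52b^2-2t\Big),$$

where $\varepsilon>0$ is small. This is the construction of Theorem 3.2 with $F=I$ and $h=2ab$, using the simpler quartic form $Q=\frac12ab(a^2-b^2)$. On $\partial C$ we have

$$a\,\partial_bf-b\,\partial_af=\tfrac\varepsilon2e^{-\|x\|^2}(a^2+b^2)^2,$$

which is positive away from $0$. The objective is analytic and strongly convex. Nevertheless, no run with summable steps that starts outside $C$ and off the $t$-axis converges to the solution.

## 5. Conclusion

For regular problems with generic curvature, we determined exactly which tangential Hessians guarantee that the subgradient-splitting method can converge to the solution with summable steps. They are the nonscalar matrices with a positive eigenvalue of odd multiplicity. For these Hessians the hypothesis $\|x_{k+1}-x_k\|=o(\alpha_k)$ can be met as well, and the projected gradient method can be made to terminate. The proof gives neither a bound on the number of steps nor a practical rule for choosing them. We have not classified the exceptional curvatures, nor treated an active second constraint or a general cutter $T$.
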